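\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\def\B{\mathcal{B}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\P{\mathbb{P}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Memory Complexity of Noisy Derivative-Free Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that noisy Derivative-Free Optimization (DFO) with subquadratic memory requires superpolynomially many queries. Consider smooth, strongly convex functions of $n$ variables with condition number $Q$. A randomized algorithm with $n^{2-\delta}\log Q$ bits of memory needs $n^{\Omega(\log\log_n Q)}$ queries whenever $n^{\omega(1)}\le Q\le 2^n$. This holds for noisy Boolean comparisons, for function evaluations with Gaussian noise, and even for evaluations accompanied by inexact subgradients. The noise may be smaller than the target error by any polynomial factor in $n$. In contrast, an ellipsoid method with $O(n^2\log Q)$ bits solves the same problems with $\poly(n,\log Q)$ comparisons. Thus the memory of the ellipsoid method is necessary for polynomial query complexity, up to a factor $n^{o(1)}$.
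\end{abstract}

\section{Introduction}

Methods for minimizing a convex function from noisy measurements come in two kinds. Coordinate search, random search and finite differencing store a few vectors, and their guarantees degrade polynomially with the condition number. Ellipsoid and Newton-type methods are nearly insensitive to conditioning, but they store an $n\times n$ matrix, which rules them out on large problems.

Jamieson, Nowak and Recht \cite{jnr} proved lower bounds for DFO with noisy evaluations and with noisy comparisons. They nearly matched these bounds on well-conditioned functions with a method of the first kind. They closed by asking whether their assumptions on the function are needed, and whether a practical algorithm could do without them. If memory is free, the assumptions can be dropped at a polynomial cost. The harder part of the question is whether an algorithm can be both light and insensitive to conditioning.

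We show that it cannot. With a few vectors of memory, or even $n^{1-\delta}$ vectors, the number of queries is not bounded by any polynomial in the dimension and the logarithm of the condition number. The obstruction is not a shortage of statistical information. It is present when a single query resolves differences far smaller than the target error. It arises because noise hides the flat directions of the function from any query that is not carefully aligned with the steep ones. An algorithm that cannot store this alignment must keep recomputing it, and the cost of doing so multiplies across scales.

We complement the lower bounds by checking that one matrix is enough, even when only noisy comparisons are available. Together the results locate the amount of memory at which polynomial query complexity becomes possible. This amount is the same for comparisons, evaluations and inexact subgradients.

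\section{Problem formulation and background}\label{problem}

Norms are Euclidean unless marked otherwise, and $\log$ is to base two. Let $\B\subset\R^n$ be any convex set containing the unit ball; $\B=\R^n$ is allowed. We write $\F_{\tau,L,\B}$ for the functions on $\B$ that are $\tau$-strongly convex, have $L$-Lipschitz gradients, and have their minimizer $x_f^*$ in the unit ball. The condition number is $Q=L/\tau$. We consider three oracles, each with a noise level $\sigma>0$. The first two are those of \cite{jnr}.

\begin{description}
\item[Function Comparison Oracle:] A query $(x,y)$ returns a random sign $C_f(x,y)$. If $f(x)\ne f(y)$, then
\begin{align}\label{comp}
\P\big(C_f(x,y)=\sign\{f(y)-f(x)\}\big)\ \ge\ \tfrac12+\min\{\delta_0,\ \mu|f(y)-f(x)|^{\kappa-1}\}.
\end{align}
Here $0<\delta_0\le1/2$, $\mu>0$ and $\kappa>1$. We set $\sigma=\mu^{-1/(\kappa-1)}$.
\item[Function Evaluation Oracle:] A query $x$ returns $f(x)+w$, where $w\sim\mathcal N(0,\sigma^2)$.
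\item[Inexact Subgradient Oracle:] A query $x$ returns a number $v$ and a vector $g$, possibly random, with
\begin{align}\label{inexact}
|v-f(x)|\le\sigma,\qquad f(y)\ge f(x)+\langle g,y-x\rangle-\sigma\quad\text{for all }y\in\B .
\end{align}
\end{description}
Each query uses fresh randomness. Condition \eqref{inexact} is the usual notion of an approximate subgradient. The subgradient and ellipsoid methods lose only $O(\sigma)$ in accuracy under it.

We measure memory as in \cite{ws,mssv}. An \emph{$S$-bit algorithm} keeps a state in $\{0,1\}^S$ between queries, starting from a fixed state. Each query, and the final output $\widehat x_T$, is a function of the current state. The next state is a function of the current state and the answer. These functions are arbitrary measurable maps, and they may also depend on the time and on an unlimited random tape. In particular, computation between queries is free and query points may have unlimited precision.

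Without a memory constraint, noisy DFO is well studied. Shamir \cite{shamir} sharpened the dimension dependence in the evaluation lower bound of \cite{jnr}. Error $\poly(n)/\sqrt T$, up to logarithms, is attainable from noisy evaluations for general convex functions \cite{ny,agarwal,belloni,obozov}. All of these algorithms maintain an ellipsoid or a covariance matrix.

Woodworth and Srebro \cite{ws} raised the question of memory for exact first-order oracles. They asked in particular whether nearly linear memory permits polynomially many queries at superpolynomially small error. The lower bounds of \cite{mssv,bzj,chenpeng,menart} show that restricted memory increases the number of queries, but these bounds are all polynomials of low degree in $n$. Superpolynomial bounds are known for the feasibility problem \cite{blanchard,yu}. There the oracle chooses which violated constraint to reveal and gives no function values, and the bounds do not transfer to minimization.

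Our contributions are (i) superpolynomial lower bounds for the comparison and evaluation oracles, and (ii) the same bound for inexact subgradients. We also verify that a classical method attains the resulting memory threshold.

Several ingredients of the proof come from earlier work. A steep wall that forces queries to be nearly orthogonal to a random matrix is due to Marsden et al.\ \cite{mssv}, and Rajaraman and Han \cite{rh} use a related tube with noisy evaluations. Nested layers with a recursion over time intervals appear in Blanchard's work on feasibility \cite{blanchard}. He also points out the obstacle for minimization: queries from a low-dimensional subspace can reveal an entire layer. We show that noise, combined with doubly exponentially spaced curvatures, removes this obstacle.

\section{Main results}

Put $\sigma_0=\min\{1,\sigma/\tau\}$. Let $\alpha=\min\{1,\kappa-1\}$ for the comparison oracle and $\alpha=1$ for the other two. The bounds are stated in terms of
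\begin{align}\label{params}
\Lambda=\min\Big\{n,\ \frac{n^2\log Q}{S}\Big\},\qquad
R=\min\Big\{\Lambda,\ \frac{\alpha\log Q}{\log(n/\sigma_0)}\Big\}.
\end{align}
Thus $\Lambda$ is the factor by which the memory falls short of one matrix with $\log Q$ bits per entry, capped at $n$. The constants $c_1,c_2>0$ below are universal. The proofs give $c_1=2^{120}$ and $c_2=1/240$, and we have not tried to improve them.

\subsection{Memory complexity of the function comparison oracle}

\begin{theorem}\label{compThm}
Fix $(\kappa,\mu,\delta_0)$ with $\kappa>1$. There is a comparison oracle satisfying \eqref{comp}, whose law is a known function of $f(y)-f(x)$, for which the following holds. If $R\ge c_1$ and
\[
T\le\Lambda^{c_2\log R},
\]
then for every $S$-bit algorithm making $T$ queries there is an $f\in\F_{\tau,L,\B}$ such that
\begin{align}\label{fail}
\P\Big(f(\widehat x_T)-f(x_f^*)>\frac{\tau}{64}\Big)\ge0.9 .
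\end{align}
\end{theorem}

The next theorem shows that Theorem~\ref{compThm} is a statement about memory. Its algorithm is a finite-precision version of the pyramid method of Nemirovski and Yudin \cite{ny}.

\begin{theorem}\label{upThm}
Let $n\ge2$, $0<\epsilon\le L/2$ and $0<\delta<1$. Let $f$ be convex on $\B=\R^n$, with $L$-Lipschitz gradients and a minimizer in the unit ball. For any oracle satisfying \eqref{comp}, there is an algorithm that finds a point of error at most $\epsilon$ with probability $1-\delta$ using
\[
T\le\poly\big(n,\log(L/\epsilon)\big)\,\big(\delta_0^{-2}+(\sigma/\epsilon)^{2(\kappa-1)}\big)\log(2/\delta)
\]
comparisons and $O(n^2\log(nL/\epsilon)+\log T)$ bits. The polynomial depends only on $\kappa$.
\end{theorem}

To compare the two theorems, fix $\kappa$ and $\delta_0$, and let $\epsilon=\tau/64$. Suppose that $\sigma$ is within a polynomial factor in $n$ of $\epsilon$, and that $n^{\omega(1)}\le Q\le2^n$. With $O(n^2\log Q)$ bits, polynomially many comparisons suffice. With $n^{2-\delta}\log Q$ bits, for any fixed $\delta>0$, the number required is $n^{\Omega(\log\log_nQ)}=n^{\omega(1)}$. So the least memory that permits polynomial query complexity is $n^{2-o(1)}\log Q$.

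\subsection{Memory complexity of the function evaluation oracle}

\begin{theorem}\label{evalThm}
Suppose $R\ge c_1$ and $T\le\Lambda^{c_2\log R}$. For every $S$-bit algorithm making $T$ queries to the function evaluation oracle, there is an $f\in\F_{\tau,L,\B}$ for which \eqref{fail} holds.
\end{theorem}

Supplying a subgradient of the same accuracy does not help.

\begin{theorem}\label{gradThm}
Suppose $R\ge c_1$ and $T\le\Lambda^{c_2\log R}$. For every $S$-bit algorithm making $T$ queries, there are an $f\in\F_{\tau,L,\B}$ and an oracle satisfying \eqref{inexact} for which \eqref{fail} holds. The law of the oracle's answer depends only on the current query point.
\end{theorem}

Both oracles can be used to make comparisons, so the method of Theorem~\ref{upThm} applies to them. For inexact subgradients we take $\sigma$ polynomially smaller than $\epsilon$.

The bounds can also be written in the normalization of \cite{ws}. Take $L=1/2$ and $\tau=64\epsilon$. Our hard functions have zero gradient at their minimizers, so they are then $1$-Lipschitz on the unit ball. Substituting into \eqref{params} gives the following.

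\begin{corollary}\label{cor}
Fix $\delta>0$, $C>0$ and $\kappa>1$. Let $\epsilon=n^{-\omega(1)}$ and $\sigma\ge\epsilon/n^C$. With any of the three oracles, an algorithm with $n^{2-\delta}\log(1/\epsilon)$ bits needs
\[
n^{\Omega\left(\log\min\{n,\ \log_n(1/\epsilon)\}\right)}
\]
queries to minimize $1$-Lipschitz convex functions on the unit ball to error $\epsilon$ with probability $1/2$.
\end{corollary}

The range of $\epsilon$ is the largest possible for a superpolynomial bound. When $\epsilon=n^{-O(1)}$ and $\sigma\le\epsilon/2$, the subgradient method uses $O(\epsilon^{-2})$ queries and a few vectors. The corollary gives a negative answer to the question of Woodworth and Srebro for all algorithms that tolerate oracle errors of size $\epsilon/\poly(n)$. It does not address their exact oracle.

\section{Lower Bounds}\label{lower}

The hard function is a soft maximum of $D$ random quadratics, each far steeper than the next. Quadratic $j$ affects the answers only at points close to the kernel of quadratic $j-1$. To produce more directions near the kernel of quadratic $j$ than it can remember, an algorithm must probe that quadratic in a much larger number of directions. All of those must lie near the kernel of quadratic $j-1$, and so the argument repeats.

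The basic step is the following bound for matrix--vector queries. A \emph{Gaussian matrix} has independent standard normal entries. The first part of the proof is the Wishart recursion used in \cite{braverman}; see also \cite{sun} for the difficulty of detecting rank from such queries.

\begin{theorem}\label{matvec}
Let $m$ be a multiple of $4$, let $1\le k\le m/4$, and let $\gamma,\eta>0$. Let $G\in\R^{m\times m}$ and $A\in\R^{m\times n}$ be independent Gaussian matrices. Suppose that a deterministic procedure makes at most $m/4$ adaptive queries $v\mapsto A^\top G^\top GAv$ and outputs $y_1,\dots,y_k\in\R^n$. Then the event
\[
\mathcal E=\big\{\dist(y_i,\spn(y_1,\dots,y_{i-1}))\ge\gamma\ \text{ and }\ \|Ay_i\|\le\eta\ \text{ for all } i\big\}
\]
has probability at most $(2\eta/\gamma)^{k^2/2}$.
\end{theorem}

\begin{proof}
Let $\P_d$ be the law of the experiment when $G$ is instead a $d\times m$ Gaussian matrix. We compare $d=m$ with $d=m-k$.

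Condition on $A$. The procedure can be run with adaptive queries $u\mapsto G^\top Gu$. After orthogonalizing and padding, there are exactly $m/4$ of these and they are orthonormal. Choose an orthonormal basis of $\R^m$ that begins with the first query. Rotate $\R^d$ so that the first column of $G$ lies on the first axis. Then
\[
G=\begin{pmatrix}\sqrt X&z^\top\\0&G'\end{pmatrix},\qquad
G^\top G=\begin{pmatrix}X&\sqrt X\,z^\top\\ \sqrt X\,z&zz^\top+G'^\top G'\end{pmatrix}.
\]
Here $X\sim\chi^2_d$, $z\sim\mathcal N(0,I_{m-1})$ and the $(d-1)\times(m-1)$ Gaussian matrix $G'$ are independent. The first answer is equivalent to $(X,z)$, and the remaining queries are equivalent to queries to $G'^\top G'$. By induction, the outputs are a function of the independent variables
\[
A,\qquad X_i\sim\chi^2_{d-i+1},\qquad z_i\sim\mathcal N(0,I_{m-i})\qquad(1\le i\le m/4),
\]
and this function does not depend on $d$. The event $\mathcal E$ is determined by the same variables.

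Let $\pi_\nu$ be the $\chi^2_\nu$ density. For $\nu=m-i+1$ we have $(\nu-k)/2\ge m/4\ge1$. Since $(\ln\Gamma)''(a)\le2/a$ for $a\ge1$,
\[
\int\frac{\pi_\nu^2}{\pi_{\nu-k}}
=\frac{\Gamma(\frac{\nu+k}2)\,\Gamma(\frac{\nu-k}2)}{\Gamma(\frac\nu2)^2}
\le\exp\Big(\frac{k^2}{4}\cdot\frac8m\Big).
\]
Multiplying over $i$ and applying the Cauchy--Schwarz inequality gives
\begin{align}\label{change}
\P_m(\mathcal E)^2\le e^{k^2/2}\,\P_{m-k}(\mathcal E).
\end{align}

Now take $d=m-k$ and condition on $G$. Let the columns of $K\in\R^{m\times k}$ be orthonormal vectors in $\ker G$. Then $Z=K^\top A$ is a Gaussian matrix independent of $GA$, and hence independent of the outputs. Condition also on the outputs, and suppose that they satisfy the distance conditions in $\mathcal E$. Given $Zy_1,\dots,Zy_{i-1}$, the vector $Zy_i$ has $k$ independent normal coordinates of variance at least $\gamma^2$. Its norm is therefore at most $\eta$ with probability at most $(\eta/\gamma)^k$. Since $\|Zy_i\|\le\|Ay_i\|$, we get $\P_{m-k}(\mathcal E)\le(\eta/\gamma)^{k^2}$. Combine this with \eqref{change} and $e^{1/2}\le2$.
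\end{proof}

\paragraph{Parameters.}
Dividing $f$ and $\sigma$ by $\tau$, we may assume $\tau=1$. Assume $R\ge2^{120}$ and $T\le\Lambda^{(\log R)/240}$. Define
\[
D=\Big\lfloor\frac{\log R}{30}\Big\rfloor,\qquad
N=Q^{1/(3\cdot32^D)},\qquad
s=\Big\lfloor\frac n{800D}\Big\rfloor,\qquad m=8s,\qquad
k=\bigg\lceil n\sqrt{\frac{3\cdot32^D}{\Lambda}}\bigg\rceil .
\]
Then $D\ge4$, $n\ge\Lambda\ge2^{30D}$ and $Dm\le n/100$. We treat the output as one more query, and put $T'=T+1$. We will use the inequalities
\begin{align}
&N\ge(n/\sigma_0)^{10D/\alpha},\qquad (N\sigma_0)^\alpha\ge n^{10D},\qquad T'\le2\Lambda^{(D-1)/4}\le n^D,\label{ineq1}\\
&2^S\le N^{k^2},\qquad \frac s{k+1}\ge2\Lambda^{1/4}.\label{ineq2}
\end{align}
The first follows from $\log Q\ge2^{30D}\alpha^{-1}\log(n/\sigma_0)$, and it implies the second. The third follows from $\log R\le60(D-1)$. The fourth holds because $k^2\log N\ge n^2\log Q/\Lambda\ge S$. For the last, combine $s\ge n/(1600D)$, $k+1\le6\cdot2^{2.5D}n/\sqrt\Lambda$ and $\Lambda^{1/4}\ge2^{7.5D}\ge19200\,D\,2^{2.5D}$. In particular $k\le m/4$.

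\paragraph{The functions.}
Let $\lambda_{D+1}=N$ and $\lambda_j=\lambda_{j+1}^{32}$, so that $\lambda_1^3=Q$. Draw independent Gaussian matrices $G_j\in\R^{m\times m}$ and $A_j\in\R^{m\times n}$ for $j=1,\dots,D$. Fix a vector $x_0$ with $\|x_0\|=1/2$, and set
\begin{gather}
q_0(x)=8\lambda_1\big(\|x\|^2-\tfrac12\big),\qquad q_j(x)=\lambda_jn^{-4}\|G_jA_jx\|^2\quad(1\le j\le D),\nonumber\\
f(x)=\ln\sum_{i=0}^De^{q_i(x)}+\frac12\|x-x_0\|^2.\label{hard}
\end{gather}
For $1\le j\le D$, call a point $x$ \emph{$j$-low} if $\|x\|\le1$ and $q_j(x)\le2\lambda_{j+1}$. Put
\[
\gamma_j=\lambda_{j+1}^{-6},\qquad\eta_j=\tfrac12\lambda_{j+1}^{-14},\qquad\text{so that}\qquad2\eta_j/\gamma_j\le N^{-8}.
\]
Call the instance \emph{regular} if two conditions hold. First, for every $j$ the operator norms of $G_j$ and $A_j$ are at most $n$, and the least singular value of $G_j$ is at least $n^{-2}$. Second, $x_0$ is within $1/4$ of $\bigcap_j\ker A_j$.

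\begin{lemma}\label{fns}
The instance is regular with probability at least $0.93$. A regular instance has the following properties.
\begin{enumerate}
\item $f\in\F_{1,Q,\B}$.
\item If $f(x)-f(x_f^*)\le1/64$, then $x$ is $D$-low and $\|x\|\ge1/8$.
\item If $x$ is $j$-low, then $\|A_jx\|\le\eta_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Markov's inequality for the squared Frobenius norms shows that some norm bound fails with probability at most $2Dm/n\le0.02$. If the least singular value of $G_j$ is below $n^{-2}$, then some column is within $\sqrt m\,n^{-2}$ of the span of the others. Each such distance is the absolute value of a standard normal, so these events have total probability at most $Dm^{3/2}n^{-2}\le0.01$. The common kernel is a uniformly random subspace of codimension $Dm$. The mean squared distance from $x_0$ to it is $Dm/(4n)$, so the last condition fails with probability at most $0.04$.

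Fix a regular instance. For $j\ge1$ we have $0\le q_j(x)\le\lambda_j\|x\|^2$ and $0\preceq\nabla^2q_j\preceq2\lambda_jI$. In particular,
\begin{align}\label{wall}
q_0(x)\ge q_j(x)+3\lambda_1\|x\|^2\qquad\text{whenever }\|x\|\ge1.
\end{align}
Let $p_i=e^{q_i(x)}/\sum_le^{q_l(x)}$. The Hessian of $f$ equals $I+\sum_ip_i\nabla^2q_i$ plus the covariance of $\nabla q_i(x)$ under $p$. That covariance has norm at most
\[
\sum_ip_i\|\nabla q_i(x)-\nabla q_0(x)\|^2\le(1-p_0)(18\lambda_1\|x\|)^2\le324\lambda_1^2 .
\]
For $\|x\|\ge1$ the last step uses $1-p_0\le De^{-3\lambda_1\|x\|^2}\le\|x\|^{-2}$. Hence $I\preceq\nabla^2f\preceq\lambda_1^3I=QI$.

Evaluating $f$ at the projection of $x_0$ onto the common kernel gives
\[
\min f\le\ln(D+e^{-2\lambda_1})+\tfrac1{32}\le\ln D+\tfrac3{64}.
\]
A point $x$ with error at most $1/64$ thus has $f(x)\le\ln D+1/16$. The first term of \eqref{hard} is at least $\ln D$, so $\|x-x_0\|^2\le1/8$ and $1/8\le\|x\|\le7/8$. That term is also at least $q_D(x)$, so $q_D(x)\le N$. This proves the second claim. Applied to the minimizer, it completes the first.

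Finally, a $j$-low point satisfies $\|A_jx\|\le n^4\sqrt{2\lambda_{j+1}/\lambda_j}\le n^4\lambda_{j+1}^{-15}\le\eta_j$.
\end{proof}

\paragraph{What the noise hides.}
The \emph{record} of a point $x$ is the list of pairs $(a_i,u_i)=(q_i(x),\nabla q_i(x))$ for $0\le i\le D$. Any such list at $x$ has a \emph{value} $\ln\sum_ie^{a_i}+\frac12\|x-x_0\|^2$ and \emph{weights} $p_i=e^{a_i}/\sum_le^{a_l}$.

For $2\le j\le D$ put $\theta_j=\sqrt{n\gamma_{j-1}}=\sqrt n\,\lambda_j^{-3}$. A \emph{$j$-surrogate} of the record is obtained by replacing its $j$th pair with $(q_j(\tilde x),\nabla q_j(\tilde x))$, where
\begin{itemize}
\item if $x$ is $(j-1)$-low, $\tilde x$ is any point of the unit ball with $\|\tilde x-x\|\le\theta_j$;
\item otherwise $\tilde x=0$.
\end{itemize}

\begin{lemma}\label{surrogate}
On a regular instance, passing to a $j$-surrogate changes the value and each weight by at most $1/N$. Moreover, either $u_j$ changes by at most $1/N$ in norm, or $p_j\le1/N$ both before and after the change.
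\end{lemma}

\begin{proof}
If $x$ is $(j-1)$-low, then $a_j$ and $u_j$ change by at most $2\lambda_j\theta_j\le1/N$. The value and the weights are $1$-Lipschitz functions of $a_j$.

Otherwise, either $\|x\|>1$ and \eqref{wall} applies, or $q_{j-1}(x)>2\lambda_j\ge q_j(x)+\lambda_j$. In both cases another entry $a_i$ exceeds the old and the new $a_j$ by at least $\lambda_j$. So $p_j\le e^{-\lambda_j}$ in both lists, and the two sums $\sum_ie^{a_i}$ agree within a factor $1+e^{-\lambda_j}$. The claims follow since $e^{-\lambda_j}\le1/N$.
\end{proof}

Call an oracle \emph{stable} if it has the following representation on the functions \eqref{hard}. A query consists of one or two points. The answer is a fixed function of these points, their records and a fresh random seed. On a regular instance, replacing the records by any given $j$-surrogates, while keeping the seed, changes the answer with probability at most $n^{-5D}$. We first prove the lower bound for every stable oracle, and then show that our three oracles can be realized in this way.

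\subsection{The lower bound for stable oracles}

\begin{proposition}\label{main}
For any stable oracle and any $S$-bit algorithm making $T$ queries, there is a regular instance on which \eqref{fail} holds.
\end{proposition}

Run the algorithm on the random instance. For an interval $I\subset\{1,\dots,T'\}$, let $d_j(I)$ be the least dimension of a linear subspace that is within distance $\gamma_j$ of every $j$-low point queried during $I$. This quantity is monotone and subadditive in $I$. Adding one query increases it by at most $2$.

\begin{lemma}\label{step}
With probability at least $0.9$, the instance is regular and both of the following hold.
\begin{enumerate}
\item[(a)] For every $2\le j\le D$ and every interval $I$, if $d_j(I)\ge k$ then $d_{j-1}(I)>s$.
\item[(b)] For $I=\{1,\dots,T'\}$, if $d_D(I)\ge1$ then $d_{D-1}(I)>s$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a small subspace suffices.}
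Fix $j$ and a starting time $t_0$. Begin with $V=\{0\}$ and process the points queried from time $t_0$ onward. Whenever a $(j-1)$-low point is farther than $\theta_j$ from $V$, add it to the span $V$. For each $(j-1)$-low point $x$, let $\tilde x$ be its projection onto the updated $V$. For other points let $\tilde x=0$. This assigns a $j$-surrogate to every query.

If $I$ starts at $t_0$ and $d_{j-1}(I)\le s$, then fewer than $2s$ points are added during $I$. Suppose not, and form a matrix from the first $2s$ of them. The product of its singular values is the product of the successive distances, which exceeds $\theta_j^{2s}$. Its columns lie in the unit ball and within $\gamma_{j-1}$ of an $s$-dimensional subspace. So its largest $s$ singular values are at most $\sqrt{2s}$, and the other $s$ are at most $\sqrt{2s}\,\gamma_{j-1}$. Thus $\theta_j^2<2s\gamma_{j-1}$, contradicting the definition of $\theta_j$.

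\emph{Step 2: the surrogates give the true answers.}
The query at time $t$ and its surrogates are determined by the instance, the random tape and the earlier seeds. They are independent of the seed at time $t$. Take a union bound over $(j,t_0,t)$ and use stability. The probability that the instance is regular and some surrogate answer differs from the true answer is at most $DT'^2n^{-5D}\le0.01$.

\emph{Step 3: simulation from a fixed state.}
For each triple $(j,t_0,M)$ with $M\in\{0,1\}^S$, define a simulation as follows. Start the algorithm at time $t_0$ in state $M$, with the same tape and seeds. Build $V$ from the simulated queries as in Step 1, and answer each query from its surrogates. Stop after time $T'$, or when $\dim V$ would exceed $2s=m/4$.

Condition on the tape, the seeds and all matrices other than $(G_j,A_j)$. Whether a point is $(j-1)$-low is then known. To compute $q_j$ and $\nabla q_j$ on $V$, it suffices to multiply each added point by $A_j^\top G_j^\top G_jA_j$. The simulation is therefore a procedure of the kind covered by Theorem~\ref{matvec}.

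Say that it is \emph{$k$-successful} if some ordered $k$-tuple of its query points satisfies the event $\mathcal E$ with $(A,\gamma,\eta)=(A_j,\gamma_j,\eta_j)$. There are at most $(2T')^k$ choices of positions for the tuple. By Theorem~\ref{matvec}, \eqref{ineq1} and \eqref{ineq2}, the probability that any simulation is $k$-successful is at most
\[
D\,T'\,2^S\,(2T')^k\,N^{-4k^2}\ \le\ N^{1+k^2+k-4k^2}\ \le\ 1/N.
\]
Consider also the single simulation with $j=D$, $t_0=1$ and the true initial state. Theorem~\ref{matvec} with one output shows that it is $1$-successful with probability at most $2T'N^{-4}\le1/N$.

\emph{Step 4: the true run.}
With probability at least $0.93-0.01-2/N\ge0.9$, the instance is regular and none of the bad events in Steps 2 and 3 occurs. Assume this, and suppose that $d_{j-1}(I)\le s$. Let $M$ be the true state at the first time $t_0$ of $I$. By Steps 1 and 2 and induction on time, the simulation $(j,t_0,M)$ makes exactly the true queries throughout $I$.

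If also $d_j(I)\ge k$, we can pick $k$ of the $j$-low points queried during $I$, one after another, each farther than $\gamma_j$ from the span of those picked before. By Lemma~\ref{fns} each such point $y$ has $\|A_jy\|\le\eta_j$. The simulation would then be $k$-successful, which has been excluded. This proves (a). The same argument with one point proves (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{main}]
Work on the event of Lemma~\ref{step}. We claim that, for $1\le j\le D$,
\begin{align}\label{length}
d_j(I)>s\quad\Longrightarrow\quad|I|>2\Lambda^{j/4}.
\end{align}
For $j=1$ this holds because $|I|\ge d_1(I)/2$ and $s\ge4\Lambda^{1/4}$.

Let $j\ge2$ and $d_j(I)>s$. Scan $I$ from the left, and close a block as soon as its value of $d_j$ reaches $k$. Each closed block has $k\le d_j\le k+1$, and the remainder has $d_j<k$. By subadditivity and \eqref{ineq2}, the number of closed blocks is at least $s/(k+1)-1\ge\Lambda^{1/4}$. By Lemma~\ref{step}(a), each has $d_{j-1}>s$. By induction each has length greater than $2\Lambda^{(j-1)/4}$, which proves \eqref{length}.

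Suppose that the output has error at most $1/64$. By Lemma~\ref{fns} it is $D$-low and has norm greater than $\gamma_D$, so $d_D(\{1,\dots,T'\})\ge1$. Lemma~\ref{step}(b) and \eqref{length} then give $T'>2\Lambda^{(D-1)/4}$, contradicting \eqref{ineq1}.

Hence, with probability at least $0.9$, the instance is regular and the error exceeds $1/64$. By averaging, some fixed regular instance has failure probability at least $0.9$.
\end{proof}

\subsection{Proof of Theorem~\ref{compThm}}

Let $\psi(\Delta)=\sign(\Delta)\min\{\delta_0,|\Delta/\sigma|^\alpha\}$, and let the seed $U$ be uniform on $[0,1]$. The oracle answers $+1$ if $U\le\frac12+\psi(f(y)-f(x))$, and $-1$ otherwise. It satisfies \eqref{comp} because $\alpha\le\kappa-1$ and $\delta_0\le1$.

Since $\alpha\le1$, we have $|\psi(\Delta)-\psi(\Delta')|\le2|(\Delta-\Delta')/\sigma|^\alpha$. By Lemma~\ref{surrogate}, surrogates change the difference of the two values by at most $2/N$. By \eqref{ineq1} they change the answer with probability at most $4(N\sigma_0)^{-\alpha}\le n^{-5D}$. The oracle is stable, and Proposition~\ref{main} applies. \qed

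\subsection{Proof of Theorem~\ref{evalThm}}

We generate Gaussian noise by the layered multishift coupling of Wilson \cite{wilson}. Let $U$ be uniform on $[0,1]$. Let $\rho$ be independent of $U$, with $\rho^2/\sigma^2\sim\chi^2_3$. When the record has value $v$, answer
\[
2\rho\Big(\Big\lfloor\frac v{2\rho}+U\Big\rfloor-U+\frac12\Big).
\]
Given $\rho$, the answer minus $v$ is uniform on $[-\rho,\rho]$. This is also the law of one coordinate of a uniform point on the sphere of radius $\rho$ in $\R^3$. The noise is therefore exactly $\mathcal N(0,\sigma^2)$.

Two values $v,v'$ give different answers with probability at most $|v-v'|\,\E[1/(2\rho)]=|v-v'|/(\sigma\sqrt{2\pi})$. By Lemma~\ref{surrogate}, a surrogate changes the answer with probability at most $1/(N\sigma_0)\le n^{-5D}$. Proposition~\ref{main} applies. \qed

\subsection{Proof of Theorem~\ref{gradThm}}

Let $h=\sigma_0/(8n)$, and note that $h>1/N$. To \emph{round} a number $a$ means to replace it by $h\lfloor a/h+U\rfloor$, with a fresh uniform $U\in[0,1]$ from the seed. This changes $a$ by at most $h$. Two numbers $a,a'$ round differently with probability at most $|a-a'|/h$.

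Given a record at $x$, the oracle returns the rounded value as $v$. It rounds every coordinate of $u_i$ to obtain $\hat u_i$. With further independent uniforms $U_i$, it sets
\[
w_i=h\max\{0,\lfloor p_i/h-U_i\rfloor\},\qquad\hat p_i=\frac{w_i}{\sum_lw_l},\qquad g=x-x_0+\sum_i\hat p_i\hat u_i .
\]

We first check \eqref{inexact}. Since $p_i-2h\le w_i\le p_i$, we have
\[
\mathrm{KL}(\hat p\,\|\,p)\le-\ln\big(1-2(D+1)h\big)\le\sigma_0/2.
\]
Write $\phi=\ln\sum_ie^{q_i}$. Jensen's inequality and the convexity of each $q_i$ give
\[
\phi(y)\ge\sum_i\hat p_i\big(q_i(y)-\ln\hat p_i\big)\ge\phi(x)-\mathrm{KL}(\hat p\,\|\,p)+\Big\langle\sum_i\hat p_iu_i,\ y-x\Big\rangle .
\]
Adding the quadratic term of $f$, we obtain for all $y\in\R^n$
\[
f(y)-f(x)-\langle g,y-x\rangle\ \ge\ -\frac{\sigma_0}2-h\sqrt n\,\|y-x\|+\frac12\|y-x\|^2\ \ge\ -\frac{\sigma_0}2-\frac{nh^2}2\ \ge\ -\sigma .
\]

Next we check stability. By Lemma~\ref{surrogate}, a $j$-surrogate changes $v$ or some $w_i$ with probability at most $(D+2)/(Nh)$. If $u_j$ moves by at most $1/N$, then $\hat u_j$ changes with probability at most $\sqrt n/(Nh)$. Otherwise $p_j<h$ in both lists, so $w_j=0$ and $\hat u_j$ is not used. The answer thus changes with probability at most $3n/(Nh)=24n^2/(N\sigma_0)\le n^{-5D}$. Proposition~\ref{main} applies. \qed

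\section{Upper bounds}\label{upper}

We now prove Theorem~\ref{upThm}. The algorithm is the shallow-cut ellipsoid method, with cuts found by the pyramid construction of \cite{ny}; see also \cite{agarwal}. We give the details in order to account for the memory and for errors in the comparisons.

A \emph{$\zeta$-comparison} declares one of two points to be higher, and is correct whenever their values differ by more than $\zeta$. We first assume that $\zeta$-comparisons are available and implement them at the end.

\subsection{Finding a cut}

\begin{lemma}\label{cut}
Let $F$ be convex on $\R^n$, with $n\ge2$. Using $O(n^4\log n)$ $\zeta$-comparisons and $O(n\log n)$ bits, one can find a point $y$ and a unit vector $u$ such that, for a universal constant $C$,
\[
F(z)\ge F(y)-Cn^5\zeta\qquad\text{whenever }\|z\|\le1\text{ and }\langle u,z\rangle\ge\tfrac1{2n}.
\]
\end{lemma}

\begin{proof}
Put $r=1/(4n)$, $r_0=r/(2\sqrt n)$, $\beta=r^2/(32n)$ and $b=4\sqrt n\,\beta/r$, so that $b^2=\beta/2$. Scan the points $\pm r\mathbf e_i$, always keeping the one declared higher, and let $y$ be the winner.

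While $\|y\|>r_0$, do the following. Let $u=y/\|y\|$, and let $w_1,\dots,w_{n-1}$ be an orthonormal basis of $u^\perp$, recomputed from $y$ when needed. Compare $y$ with the test points
\[
(1-\beta)y\pm b\|y\|w_i,
\]
each rounded to $O(\log n)$ bits per coordinate with error at most $r\beta r_0/4$ in norm. If a test point is declared higher, it becomes the new $y$. If none is, return $(y,u)$. Each move multiplies $\|y\|$ by at most $1-\beta/4$, so there are $O(n^3\log n)$ moves. If the loop ends with $\|y\|\le r_0$, return $y$ and any unit vector $u$.

In both cases we use the following consequence of convexity. For $W>0$,
\begin{align}\label{extrap}
F\big(y+(y-z)/W\big)\le F(y)+\xi\quad\Longrightarrow\quad F(z)\ge F(y)-W\xi .
\end{align}

Suppose first that no test point was declared higher. Let $z$ be as in the lemma, and put $W=2/(\beta\|y\|)=O(n^{4.5})$. For any $e$ with $\|e\|\le r/2$, write $z-y+e=au+v$ with $v\perp u$. Then $r/2\le a\le2$ and $\|v\|\le2$, and
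\[
-(au+v)=\frac a{\beta\|y\|}\Big(-\beta y-\frac{\beta\|y\|}av\Big).
\]
The vector $\beta\|y\|v/a$ has $\ell_1$ norm at most $b\|y\|$ in the basis $(w_i)$. Hence the ball of radius $r/(2W)$ about $y+(y-z)/W$ lies in the convex hull of $y$ and the unrounded test points. Rounding moves these points by at most $r/(2W)$. Comparing support functions shows that the center of the ball stays in the hull after rounding. So \eqref{extrap} applies with $\xi=\zeta$.

Suppose instead that $\|y\|\le r_0$. Each replacement of $y$ lost at most $\zeta$ in value, so $F(y)\ge\max F(\pm r\mathbf e_i)-\xi$ with $\xi=O(\zeta n^3\log n)$. The convex hull of the points $\pm r\mathbf e_i$ contains the ball of radius $r_0$ about $y$. Thus \eqref{extrap} applies to every $z$ in the unit ball, with $W=2/r_0=O(n^{1.5})$.
\end{proof}

\subsection{The ellipsoid iteration}

We use the shallow-cut bound \cite[Section~3.3]{gls}. For $n\ge2$ and a unit vector $u$, the set $\{z:\|z\|\le1,\ \langle u,z\rangle\le1/(2n)\}$ lies in an explicit ellipsoid whose volume is at most $e^{-c/n}$ times that of the unit ball. Here $c>0$ is universal.

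Let $\rho=\sqrt{\epsilon/L}$, and let $K$ be the ball of radius $\rho$ about a minimizer in the unit ball. Every point of $K$ has error at most $\epsilon/2$. The algorithm maintains an ellipsoid $\{\bar x+Pz:\|z\|\le1\}$, initially the ball of radius $2$ about the origin. Each round proceeds as follows.
\begin{enumerate}
\item If the ellipsoid contains no ball of radius $\rho$ centered in the unit ball, stop and output the incumbent.
\item If it has a semi-axis longer than $4n$, let $w$ be a unit vector along that axis with $\langle w,\bar x\rangle\ge0$. Cut with the halfspace $\langle w,x-\bar x\rangle\le2$, which contains $K$.
\item Otherwise apply Lemma~\ref{cut} to $F(z)=f(\bar x+Pz)$, and cut with $\langle u,z\rangle\le1/(2n)$. The point $\bar x+Py$ becomes the incumbent if there is none yet, or if the old incumbent is declared higher.
\end{enumerate}
The shallow-cut bound applies to both kinds of cut.

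Steps 1 and 2 make no queries, so the ellipsoid needs to be stored only on entering Step 3. At that point its semi-axes lie in $[\rho,4n]$ and $\|\bar x\|\le4n+1$. We first replace it by a containing ellipsoid described with $O(\log(n/\rho))$ bits per entry, increasing the volume by a factor of at most $e^{c/(2n)}$. The memory is then $O(n^2\log(nL/\epsilon))$. By volume, the number of rounds is at most $J=O(n^2\log(2/\rho))$.

Choose $\zeta=\epsilon/(4Cn^5+4J)$. When the algorithm stops, some point of $K$ has been removed, and this can happen only in Step 3. By Lemma~\ref{cut}, the point $\bar x+Py$ of that round has error at most $3\epsilon/4$. Each update of the incumbent loses at most $\zeta$, so the output has error at most $\epsilon$.

\subsection{Making the comparisons robust to errors}

The algorithm uses $J'=O(Jn^4\log n)$ $\zeta$-comparisons. When two values differ by more than $\zeta$, the oracle \eqref{comp} has advantage at least $\min\{\delta_0,(\zeta/\sigma)^{\kappa-1}\}$. By Hoeffding's inequality, a majority vote over
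\[
O\Big(\big(\delta_0^{-2}+(\sigma/\zeta)^{2(\kappa-1)}\big)\log(2J'/\delta)\Big)
\]
queries is a valid $\zeta$-comparison with probability at least $1-\delta/J'$. The vote needs only $O(\log T)$ further bits. A union bound completes the proof of Theorem~\ref{upThm}. \qed

The sign of the difference of two Gaussian evaluations is a comparison oracle with $\kappa=2$ \cite[Appendix~A]{jnr}. Two values from the oracle \eqref{inexact} give a $\zeta$-comparison when $\sigma\le\zeta/2$. So the same algorithm serves for all three oracles.

\section{Conclusion}

Noisy derivative-free optimization can be made insensitive to conditioning only by storing the equivalent of nearly a full matrix. With $n^{2-\delta}\log Q$ bits, no algorithm has query complexity polynomial in $n$ and $\log Q$, whether it receives comparisons, evaluations or inexact subgradients. With $O(n^2\log Q)$ bits, comparisons alone suffice. In this sense a restriction on conditioning, such as the one in \cite{jnr}, is unavoidable for algorithms with small memory. The lower bound concerns the number of queries needed to reach an error comparable to the noise level. It does not restrict the exponent of $T$ at much smaller errors.

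The proof has three limitations. It needs noise of size at least $\tau Q^{-o(1)}$ to give a superpolynomial bound, so it does not cover exact oracles or comparisons with $\kappa=1$. It does not cover gradients with small additive noise, which are more informative than \eqref{inexact} when $L$ is large. Finally, we have determined the memory threshold, but we have not proved a matching upper bound on the number of queries below that threshold.

\end{document}
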